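# Minimum-Effort Powered Descent in a Pyramid Can Require Exponentially Many Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, worst-case lower bounds are established for explicit solutions of the soft-landing problem inside an inverted pyramid. The model is that of Frenkel and Shaferman: a 3D point mass in constant gravity, with unbounded thrust, a quadratic control-effort cost, and free final time. For every $m\ge3$, an arbitrarily shallow, irregular convex pyramid with $m$ faces is constructed, together with one initial position and one direction of initial velocity. As the initial speed alone varies, each of the $2^m$ subsets of the faces occurs as the set touched by the unique optimal trajectory. This count is the largest possible, whereas a face-then-edge law produces at most $2m+1$ such sets. The optimal ignition command is nondifferentiable at $2^m-m-1$ or more speeds, and a lower bound is also given for the size of its piecewise algebraic approximations. The same behavior can be produced in any pyramid by replacing one face with $m$ faces that are arbitrarily close to coplanar.

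## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_k,\ A_k$ | Acceleration contributed by face $k$, and partial sum of these contributions |
| $f_k$ | Slack of constraint $k$ in transformed time |
| $\mathbf g,\ g$ | Gravitational acceleration and its magnitude |
| $K,\ \mathbf n_k$ | Pyramid and inward face normals (not normalized) |
| $M_k,\ N_k$ | Nominal and exact activation thresholds |
| $\mathbf p,\ v\mathbf w$ | Initial position and velocity |
| $\mathbf r,\ \mathbf V,\ \mathbf u$ | Position, velocity, and thrust acceleration |
| $\eta,\ \theta_k$ | Small parameter and time scale of face $k$ |
| $\sigma,\ \tau$ | Reciprocal of the scaled final time, and transformed time |
| $\Phi$ | Fold map |

## I. Introduction

Explicit landing laws have been valued since Apollo [1] because they are inexpensive to evaluate and easy to inspect. Without path constraints, the minimum-effort law consists of one feedback formula and a quartic equation for the final time [2]. With path constraints, an explicit solution becomes a list of cases, one for each pattern of contact with the constraints. Its usefulness depends on the length of that list.

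For simple constraints the list is short. Reference [3] solved the scalar minimum-effort problem with a position bound, and Ref. [4] classified the solutions under speed and control bounds. Reference [5] bounded the number of contacts by three for a constant-mass lander with bounded thrust and an altitude constraint. In a more general setting, Refs. [6, 7] advocated continuous-time explicit solutions because they avoid the growth in the number of cases caused by time discretization.

Frenkel and Shaferman [8] confined the lander to a convex inverted pyramid and proposed an analytical law with at most three arcs: a free arc, an arc on a face, and an arc on an edge of that face. Such a trajectory touches no face, one face, or two adjacent faces. For $m$ faces, this gives at most $2m+1$ contact sets. Their argument for remaining on a face considers that face alone, so it does not account for the influence of faces reached later. This raises the question of whether a moderately longer list can describe the optimum in every pyramid.

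Exponential examples are known in finite-dimensional optimization. They begin with the Klee–Minty cube [9] and include the solution paths of support vector machines [10] and of the Lasso [11], which are the closest results to ours. In those examples the dimension grows with the number of constraints. A pyramid in three dimensions has only $2m+2$ faces of all dimensions, so no static program over it has more active sets than that. In optimal control, third-order state constraints can produce infinitely many contacts [12]. The constraints here are of second order, and our trajectories meet each face at most once.

In this paper, we construct pyramids in which all $2^m$ contact sets occur along a single ray of initial velocities. The dynamics, cost, and dimension are fixed, and the constraints do not depend on time. We are not aware of an earlier exponential lower bound for this problem. The mechanism is that a brief contact with one face folds the dependence of the ignition command on the later contacts. Contacts at separated time scales compose these folds.

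Several ingredients are borrowed. Doubling a path with each new constraint is the idea of Refs. [9–11]. Counting the oscillations of composed folds to limit approximation follows Telgarsky [13]. Optimality conditions for cubic splines with obstacles are classical [14], as is the projective change of time that preserves cubics [15].

Section II gives the model, and Sec. III defines the pyramids and states the results. The optimal trajectories are derived in Sec. IV. Section V treats the ignition command and general pyramids, and Sec. VI concludes. Two supporting derivations appear in the Appendices.

## II. Model Derivation

With the origin at the landing site, the kinematics are

$$
\dot{\mathbf r}=\mathbf V,\qquad \dot{\mathbf V}=\mathbf u+\mathbf g,\qquad \mathbf r(0)=\mathbf p,\qquad \mathbf V(0)=v\mathbf w \tag{1}
$$

where $\mathbf g\neq\mathbf 0$ is constant. The vector $\mathbf w$ is fixed, and $v>0$ is called the speed. The safe set is

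$$
K=\{\mathbf r\in\mathbb R^3:\ \mathbf n_k\cdot\mathbf r\ge0,\quad k=1,\dots,m\} \tag{2}
$$

We call $K$ a *pyramid* if it has nonempty interior and $\mathbf g\cdot\mathbf r<0$ for every nonzero $\mathbf r\in K$. Its horizontal sections are then bounded convex polygons.

## III. Optimization Problem Formulation

### A. Cost and Contact Sets

The problem is to minimize, over $t_f>0$ and square-integrable $\mathbf u$,

$$
\mathcal J=\frac12\int_0^{t_f}\|\mathbf u\|^2dt,\qquad \mathbf r(t)\in K,\qquad \mathbf r(t_f)=\mathbf V(t_f)=\mathbf 0 \tag{3}
$$

The *contact set* of a trajectory is the set of $k$ such that $\mathbf n_k\cdot\mathbf r(t)=0$ for some $t<t_f$. The optimal controls found below are continuous, and $\mathbf u^*(0)$ is called the *ignition command*.

Rescale time by setting $\mathbf x(t)=\mathbf r(t/v)$ and $T=vt_f$. Then $\mathbf x(0)=\mathbf p$ and $\dot{\mathbf x}(0)=\mathbf w$. Expanding $\|\ddot{\mathbf r}-\mathbf g\|^2$ gives

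$$
2\mathcal J=v^3\left[\int_0^T\|\ddot{\mathbf x}\|^2dt+\gamma^2T\right]+2v\,\mathbf g\cdot\mathbf w,\qquad \gamma=\frac{g}{v^2} \tag{4}
$$

It therefore suffices to minimize the bracket. The speed enters it only through $\gamma$, and the direction of gravity does not enter it.

### B. The Pyramids

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be an orthonormal frame, and let $\eta>0$ be small. Define

$$
d_k=0.1\,(0.3)^{k-1},\qquad M_k=1-d_k,\qquad \theta_k=\eta^{k^2} \tag{5}
$$

$$
\mathbf n_k=\tfrac12M_k\theta_k^2\,\mathbf e_1-M_k\theta_k\,\mathbf e_2+\mathbf e_3,\qquad \mathbf p=\mathbf e_1,\qquad \mathbf w=\mathbf e_2-\mathbf e_1 \tag{6}
$$

Let $K_m$ be the resulting set in Eq. (2), and let gravity point along $-\sum_k\mathbf n_k$, with any magnitude $g>0$. For fixed rational $\eta$, each coefficient in Eq. (6) has $O(m^2)$ bits.

### C. Main Results

**Theorem 1.** There is an absolute constant $\eta_0>0$ such that the following holds for all $0<\eta\le\eta_0$ and $m\ge3$. The set $K_m$ is a pyramid with exactly $m$ faces, each inclined less than $3\eta$ radians to the horizontal. For every $S\subseteq\{1,\dots,m\}$, there is a nonempty open interval of speeds on which problem (3) has a unique optimal solution, and its contact set is $S$.

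**Theorem 2.** In the setting of Theorem 1:

(a) There are at least $2^m-m-1$ speeds near which the optimum is unique and at which $v\mapsto\mathbf u^*(0)$ is not differentiable.

(b) There is a compact speed interval $\mathcal V$, on which the optimum is unique, with the following property. Let $\delta>0$, and suppose that $|U(v)-\mathbf e_3\cdot\mathbf u^*(0)|\le\delta g$ on $\mathcal V$. Suppose also that $\mathcal V$ is divided into $P$ intervals, on each of which $U$ is continuous and satisfies a nonzero polynomial equation $Q(v,U)=0$ of total degree at most $D$. Then

$$
P(2D+1)\ \ge\ \min\left\{2^{m-2},\ \frac12\left(\frac{\eta^2}{1000\,\delta}\right)^{\beta}\right\},\qquad \beta=\frac{\ln2}{\ln(10/3)}>0.57 \tag{7}
$$

Part (b) covers interpolation tables, piecewise polynomial and rational laws, and formulas in radicals.

**Theorem 3.** Let $K$ be any pyramid, with its given gravity vector. Let $\mathbf e_3$ be the inward unit normal of a face $F$, and let $\mathbf e_1$ be a unit vector in the relative interior of $F$. Replace the constraint of $F$ by the $m\ge3$ constraints in Eq. (6). For all $\eta$ below a positive threshold independent of $m$, the result is a pyramid. The contact-set conclusion of Theorem 1 holds in it for every subset of the new faces, and so does Theorem 2.

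## IV. Optimal Trajectory Derivation

We first give a sufficient condition for global optimality. We then solve the switching-point conditions and count the contact sets. Throughout, $C$ denotes absolute constants, independent of $m$ and of all indices. The constant $\eta_0$ is decreased finitely many times.

### A. A Sufficient Condition for Optimality

Write $(x)_+=\max(x,0)$. For $b>0$, let

$$
\varphi(\tau,b)=\frac{b\tau}{2}-\frac{b^2}{6}+\frac{(b-\tau)_+^3}{6b} \tag{8}
$$

This function and its $\tau$-derivative vanish at $\tau=0$, and $\varphi_{\tau\tau}=(1-\tau/b)_+$. Thus it is nonnegative and convex for $\tau\ge0$. For $\tau\le b$ it equals $\tau^2/2-\tau^3/(6b)$.

Given $\sigma>0$, $a_k\ge0$, and $\tau_k>0$, define

$$
\boldsymbol\zeta(\tau)=\sum_ka_k\varphi(\tau,\tau_k)\mathbf n_k,\qquad 
\mathbf y(\tau)=\mathbf p+(\mathbf w+3\sigma\mathbf p)\tau+\boldsymbol\zeta(\tau) \tag{9}
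$$

and set $f_k=\mathbf n_k\cdot\mathbf y$ and $\kappa=\frac32\sum_ka_k\,\mathbf n_k\cdot\mathbf p$.

**Lemma 1.** For arbitrary $\mathbf p$ and $\mathbf w$, suppose that

$$
f_k\ge0\ \text{ on }[0,\infty),\qquad a_kf_k(\tau_k)=0\qquad\text{for all }k \tag{10}
$$

$$
9(\mathbf p\cdot\mathbf w)^2<8\|\mathbf p\|^2\left(\|\mathbf w\|^2-\kappa\right) \tag{11}
$$

Then the quantity

$$
\gamma^2=4\sigma^2\left(\|\mathbf w+3\sigma\mathbf p\|^2-\kappa\right) \tag{12}
$$

is positive. For this $\gamma$, the unique minimizer of Eq. (4), over all final times and admissible trajectories, is

$$
T=\frac1\sigma,\qquad \mathbf x(t)=(1-\sigma t)^3\,\mathbf y\!\left(\frac{t}{1-\sigma t}\right) \tag{13}
$$

The proof is in Appendix A. By Eq. (13), face $k$ belongs to the contact set exactly when $f_k$ has a zero on $[0,\infty)$. For the data in Eq. (6), condition (11) reduces to $\kappa<7/8$, and

$$
\mathbf e_3\cdot\left(\mathbf u^*(0)+\mathbf g\right)=v^2\sum_ka_k \tag{14}
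$$

### B. Switching-Point Conditions

Fix an index $l\in\{1,\dots,m\}$, which will be the last face touched. Set $a_k=0$ for $k<l$. For $k\ge l$, write

$$
\tau_k=s_k\theta_k,\qquad A_k=a_l+\dots+a_k,\qquad A_{l-1}=0,\qquad \omega=3\sigma-1=\frac{2(1-\lambda)}{\theta_l} \tag{15}
$$

The unknown $z=(A_l,\dots,A_m,s_l,\dots,s_m,\lambda)$ will lie in the compact convex set

$$
Z:\qquad 0.9\le A_l\le\dots\le A_m\le1.5,\qquad 0.5\le s_k\le2,\qquad 0\le\lambda\le1
$$

which carries the maximum norm. For small $\eta$, we have $\tau_l>\dots>\tau_m$ throughout $Z$.

With $G_{kj}=\mathbf n_k\cdot\mathbf n_j\ge1$, the slacks are

$$
f_k(\tau)=\frac{M_k\theta_k^2}{2}-M_k\theta_k\left[1-(1-\lambda)\frac{\theta_k}{\theta_l}\right]\tau+\sum_{j\ge l}G_{kj}a_j\varphi(\tau,\tau_j) \tag{16}
$$

Each $f_k$ is convex. Hence, if $f_k'(\tau_k)=0$, then $f_k(\tau_k)$ is its global minimum.

Let $\rho_{kj}=\eta^{|k^2-j^2|}$. For $k\ge l$, substituting Eq. (8) yields

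$$
\frac{f_k'(\tau_k)}{\theta_k}=-M_k\left[1-(1-\lambda)\rho_{kl}\right]+\sum_{l\le j<k}G_{kj}a_j\left(s_k-\frac{\rho_{kj}s_k^2}{2s_j}\right)+\sum_{j\ge k}G_{kj}a_j\frac{\rho_{kj}s_j}{2}
$$

$$
\frac{2\left[f_k(\tau_k)-\tau_kf_k'(\tau_k)\right]}{\theta_k^2}=M_k-\sum_{l\le j<k}G_{kj}a_j\left(s_k^2-\frac{2\rho_{kj}s_k^3}{3s_j}\right)-\sum_{j\ge k}G_{kj}a_j\frac{\rho_{kj}^2s_j^2}{3}
$$

Put $\lambda_l=\lambda$, and $\lambda_k=1$ for $k>l$. Define remainders $\varepsilon_k(z)$ and $\bar\varepsilon_k(z)$ by rewriting these two identities as

$$
\frac{f_k'(\tau_k)}{\theta_k}=s_k\left(A_{k-1}+\frac{a_k}{2}\right)-M_k\lambda_k-\varepsilon_k \tag{17}
$$

$$
\frac{2\left[f_k(\tau_k)-\tau_kf_k'(\tau_k)\right]}{\theta_k^2}=M_k+\bar\varepsilon_k-s_k^2\left(A_{k-1}+\frac{a_k}{3}\right) \tag{18}
$$

Every term of a remainder contains a factor $G_{kj}-1$, or a factor $\rho_{kj}$ with $j\ne k$. The rest of the term depends only on $a_j,s_j,s_k,\lambda$, and it is bounded and Lipschitz on $Z$ with absolute constants. Moreover, $0\le G_{kj}-1\le2\theta_k\theta_j$ and $\rho_{kj}\le\eta^{k|k-j|}$. Summing over $j$ gives

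$$
|\varepsilon_k|+|\bar\varepsilon_k|+\operatorname{Lip}(\varepsilon_k)+\operatorname{Lip}(\bar\varepsilon_k)\le C\eta^k \tag{19}
$$

where $\operatorname{Lip}$ denotes the Lipschitz constant.

### C. The Fold Map

For $k>l$, define the threshold

$$
N_k=\frac{(M_k+\varepsilon_k)^2}{M_k+\bar\varepsilon_k} \tag{20}
$$

If $f_k'(\tau_k)=0$, eliminating $s_k$ between Eqs. (17) and (18) gives

$$
\frac{2f_k(\tau_k)}{\theta_k^2}=(M_k+\bar\varepsilon_k)\left[1-N_k\frac{A_{k-1}+a_k/3}{(A_{k-1}+a_k/2)^2}\right] \tag{21}
$$

When $A_{k-1}>N_k$, the choice $a_k=0$ makes this positive. When $A_{k-1}\le N_k$, some $a_k\ge0$ makes it zero. Both cases are expressed by $A_k=\Phi(A_{k-1},N_k)$, where

$$
\Phi(A,N)=\begin{cases}A,&A\ge N\\[2pt] \frac23N-A+\frac23\sqrt{N^2+3NA},&0<A\le N\end{cases} \tag{22}
$$

Appendix B verifies this and proves the following estimates:

$$
A\le\Phi(A,N)\le\max\{A,\tfrac43N\} \tag{23}
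$$

$$
|\Phi(A,N)-\Phi(\tilde A,\tilde N)|\le\max\{|A-\tilde A|,\ 3|N-\tilde N|\} \tag{24}
$$

$$
\Phi_A\le-0.48,\qquad|\Phi_N|\le1.5\qquad\text{for }0.9\le A<N\le1 \tag{25}
$$

Thus $\Phi$ is V-shaped in $A$. If the later contacts supply too little acceleration to clear face $k$, the contact with that face overcompensates at ignition.

### D. Exact Solution of the Conditions

For a parameter $\xi\in[0.9,1]$, define a map $z\mapsto\hat z$ on $Z$. Evaluate $\varepsilon_k,\bar\varepsilon_k,N_k$ at $z$, and set

$$
\hat A_l=\xi,\qquad \hat s_l=\sqrt{\frac{3(M_l+\bar\varepsilon_l)}{\xi}},\qquad \hat\lambda=\frac{\hat s_l\xi/2-\varepsilon_l}{M_l} \tag{26}
$$

$$
\hat A_k=\Phi(\hat A_{k-1},N_k),\qquad \hat s_k=\frac{2(M_k+\varepsilon_k)}{\hat A_{k-1}+\hat A_k},\qquad k>l \tag{27}
$$

By Eqs. (19) and (23), the $\hat A_k$ are nondecreasing and lie in $[0.9,1.5]$. Up to errors of size $C\eta$, we have

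$$
\hat s_l\in[1.64,1.83],\qquad \hat\lambda\in[0.82,0.92],\qquad \hat s_k\in[0.6,1.12]\quad(k>l)
$$

For small $\eta$, the map therefore sends $Z$ into itself, and

$$
0.8\le\hat\lambda\le0.95 \tag{28}
$$

Consider two inputs that differ by $(\Delta\xi,\Delta z)$. Iterating Eq. (24) gives

$$
|\Delta\hat A_k|\le\max\left\{|\Delta\xi|,\ 3\max_j|\Delta N_j|\right\}
$$

with no dependence on the number of faces. Equations (19), (26), and (27) then give $\|\Delta\hat z\|\le C|\Delta\xi|+C\eta\|\Delta z\|$.

For small $\eta$, the map is a contraction. Its fixed point $z(\xi)$ is Lipschitz in $\xi$ with an absolute constant. Regarding $N_k$ as a function of $\xi$, both $|N_k-M_k|$ and $\operatorname{Lip}(N_k)$ are at most $C\eta^k$. Since $d_k$ is geometric, one choice of $\eta_0$ ensures, for all $k>l$,

$$
|N_k(\xi)-M_k|\le0.01\,d_k,\qquad \operatorname{Lip}(N_k)\le0.01\,d_k \tag{29}
$$

In particular, $N_k<1$.

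We now check Eq. (10) at the fixed point.

1. For $k=l$, Eqs. (17), (18), and (26) give $f_l'(\tau_l)=f_l(\tau_l)=0$.
2. For $k>l$, Eq. (27) gives $f_k'(\tau_k)=0$. By Eq. (21), the minimum of $f_k$ is zero if $A_{k-1}\le N_k$. Otherwise the minimum is positive and $a_k=0$.
3. For $k<l$, Eq. (28) gives $(1-\lambda)\theta_k/\theta_l\ge0.05/\eta>1$. Every term in Eq. (16) is then nonnegative, and $f_k>0$.

Also, $\kappa\le\frac98\eta^2<\frac78$. Lemma 1 therefore applies. Each pair $(l,\xi)$ yields the unique optimum at a speed $v(l,\xi)=\sqrt{g/\gamma}$, and its contact set is

$$
\{l\}\cup\{k>l:\ A_{k-1}(\xi)\le N_k(\xi)\} \tag{30}
$$

The map $(l,\xi)\mapsto v$ is injective. Indeed, the speed determines the optimal $T$ and $\mathbf x$, and hence $\mathbf y$. The last jump of $\mathbf y'''$ occurs at $\tau_l$ and equals $\xi\mathbf n_l/\tau_l$, which determines $l$ and $\xi$. For fixed $l$, Eq. (12) shows that $v$ is Lipschitz in $\xi$. Being continuous and injective, it is strictly monotone in $\xi$.

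### E. Counting the Contact Sets

Keep $l$ fixed, and put $L_k=1-0.98\,d_k$. Equation (29) gives

$$
L_k<1-0.303\,d_k\le N_{k+1}\le1-0.99\,d_{k+1}<L_{k+1} \tag{31}
$$

Since $\Phi(N,N)=N$, Eqs. (25) and (31) show that, whenever $A_k\le L_k$ and $k<m$,

$$
A_{k+1}\ge N_{k+1}+0.48(N_{k+1}-L_k)\ge1-0.303\,d_k+0.48(0.677\,d_k)\ge1+0.02\,d_k \tag{32}
$$

**Lemma 2.** For $l\le k\le m$ and $S\subseteq\{l+1,\dots,k\}$, there is a closed interval $I_{k,S}\subseteq[0.9,1]$ with the following properties.

1. On $I_{k,S}$, for $l<j\le k$, we have $A_{j-1}<N_j$ if $j\in S$, and $A_{j-1}>N_j$ otherwise.
2. The function $A_k$ maps $I_{k,S}$ onto $[L_k,1]$.
3. Almost everywhere on $I_{k,S}$, the derivative $dA_k/d\xi$ has one fixed sign and magnitude at least $d_k$.

*Proof.* For $k=l$, take $[L_l,1]$, since $A_l=\xi$.

Suppose that $I_{k,S}$ has been constructed and $k<m$. By property 3 and Eq. (29), the function $A_k-N_{k+1}$ is strictly monotone on it. By Eq. (31), this function has opposite signs at the endpoints. It therefore has exactly one zero $\xi_{k,S}$, which is interior. At this point $A_{k+1}=N_{k+1}<L_{k+1}$.

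On the side where $A_k>N_{k+1}$, we have $A_{k+1}=A_k$. Moving away from $\xi_{k,S}$, this function increases to $1$ at a rate of at least $d_k$.

On the other side, the chain rule and Eqs. (25) and (29) show that $dA_{k+1}/d\xi$ has the opposite sign to $dA_k/d\xi$, and that

$$
\left|\frac{dA_{k+1}}{d\xi}\right|\ge0.48\,d_k-1.5(0.003\,d_k)>d_{k+1} \tag{33}
$$

So $A_{k+1}$ again increases away from $\xi_{k,S}$. By Eq. (32), it exceeds $1$ at the endpoint.

Each side thus contains a closed interval, excluding $\xi_{k,S}$, that is mapped onto $[L_{k+1},1]$. These are $I_{k+1,S}$ and $I_{k+1,S\cup\{k+1\}}$, respectively. ∎

*Proof of Theorem 1.* For nonempty $S$, take $l=\min S$. By Eq. (30), every $\xi\in I_{m,S\setminus\{l\}}$ gives the contact set $S$. The interior of this interval corresponds to an open interval of speeds.

For $S=\varnothing$, take all $a_k=0$ and $\omega=3\sigma-1>2/\theta_m$. Every $f_k$ is then positive and increasing. Lemma 1 applies, and Eq. (12) gives an open interval of speeds.

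It remains to check the geometry. The point $\mathbf p$ is interior to $K_m$. The contact set $\{k\}$ provides a point at which only constraint $k$ is active, so all $m$ constraints define faces. Since $m\ge3$, the normals span $\mathbb R^3$, because otherwise $K_m$ would have at most two faces. Hence $\sum_k\mathbf n_k\cdot\mathbf r>0$ for nonzero $\mathbf r\in K_m$, and $K_m$ is a pyramid. Each normal, and therefore their sum, is within an angle $1.01\eta$ of $\mathbf e_3$. This gives the bound on the inclinations. ∎

**Remark 1.** For $k>l$, Eq. (16) gives $f_k''(\tau_k)\ge G_{kl}a_l(1-\tau_k/\tau_l)>0$. The lander therefore touches each earlier face of its contact set at one instant and leaves it. It slides only on face $l$. The later contact lifts the lander off the earlier face, which is the effect absent from the single-plane argument of Ref. [8]. In these examples, a face-then-edge trajectory is not optimal whenever $|S|\ge2$.

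**Remark 2.** Each contact set persists on an open set of initial states. Fix $m$ and $S\neq\varnothing$, and perturb $(\mathbf p,\mathbf w)$. This adds a small affine function of $\tau$ to each $f_k$. For $k\ge l$, the change can be absorbed in the remainders, whose values and Lipschitz constants change arbitrarily little. For $k<l$, the inequalities $f_k(0)>0$ and $f_k'(0)>0$ persist.

The fixed point then moves uniformly little in $\xi$, so Eq. (11) and the strict inequalities in property 1 of Lemma 2 persist. By the intermediate value theorem, a given speed interior to the original interval is still attained. For $S=\varnothing$, the same argument applies without the fixed point.

## V. Performance Analysis

### A. Sample Case

Table 1 illustrates the recursion for $m=3$ and $l=1$ in the limit $\eta\to0$, where $N_2=0.97$ and $N_3=0.991$. Its entries follow from Eq. (22) and are not used in the proofs. Face 3 enters the contact set and later leaves it. The normalized ignition acceleration $A_3$ reverses direction at every change.

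**Table 1. Contact sets as $\xi$ decreases.**

| Range of $\xi$ | Contact set | Range of $A_3$ |
|---|---|---|
| $1\to0.991$ | $\{1\}$ | $1\to0.991$ |
| $0.991\to0.97$ | $\{1,3\}$ | $0.991\to1.0015$ |
| $0.97\to0.9276$ | $\{1,2,3\}$ | $1.0015\to0.991$ |
| $0.9276\to0.9$ | $\{1,2\}$ | $0.991\to1.0045$ |

### B. Exact Guidance Laws

Different contact sets might still share one feedback formula. Theorem 2(a) shows that exponentially many smooth pieces are needed nonetheless. We will use the following consequence of $N_j<1$:

$$
A_k\ge1\quad\Longrightarrow\quad A_m=A_k \tag{34}
$$

*Proof of Theorem 2(a).* Consider a point $\xi_*=\xi_{k,S}$ from the proof of Lemma 2. There $A_{k+1}$ has a local minimum below $L_{k+1}$, with slopes of magnitude at least $d_{k+1}$ on both sides.

If $k+1=m$, this describes $A_m$. Otherwise, Eq. (32) at the next index gives $A_{k+2}>1$ near $\xi_*$, so $A_m=A_{k+2}$ there. The calculation in Eq. (33) at the next index shows that $A_m$ has a local maximum, with slopes of magnitude at least $d_{k+2}$.

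In both cases, $A_m$ has a local extremum at $\xi_*$, and nearby

$$
|A_m(\xi)-A_m(\xi_*)|\ge d_m|\xi-\xi_*| \tag{35}
$$

Suppose that $\mathbf u^*(0)$ were differentiable at the corresponding speed $v_*$. By Eq. (14), $A_m$ would be differentiable in $v$, and its derivative would vanish at the extremum. The left side of Eq. (35) would be $o(|v-v_*|)$, and hence $o(|\xi-\xi_*|)$. This is a contradiction.

For fixed $l$, the points $\xi_{k,S}$ are distinct, because intervals of the same level are disjoint and both subintervals exclude the dividing point. There are $2^{m-l}-1$ of them. Since $(l,\xi)\mapsto v$ is injective, the total number of speeds is $\sum_{l=1}^m(2^{m-l}-1)=2^m-m-1$. ∎

### C. Approximate Guidance Laws

*Proof of Theorem 2(b).* Take $l=1$ and $\mathcal V=\{v(1,\xi):0.9\le\xi\le1\}$. Equation (28) gives $\omega\le0.4/\eta$. Equation (12) then gives $\gamma\le\frac23(1+\omega)^2\le\eta^{-2}$, so $v^2\ge g\eta^2$ on $\mathcal V$.

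Suppose that $1\le k\le m-1$ and

$$
\delta<0.01\,\eta^2d_k \tag{36}
$$

By Eqs. (32) and (34), each interval $I_{k,S}$ has $A_m=1$ at one endpoint and $A_m\ge1+0.02\,d_k$ at the other. By Eqs. (14) and (36), the function

$$
R(v)=U(v)+\mathbf e_3\cdot\mathbf g-cv^2
$$

therefore takes both signs on each of $2^{k-1}$ disjoint closed speed intervals. This holds for every $c$ sufficiently close to $1+0.01\,d_k$.

A nonzero polynomial $Q(v,U)$ vanishes identically on only finitely many of the parabolas $U=cv^2-\mathbf e_3\cdot\mathbf g$. Choose $c$ to avoid these exceptions for all $P$ pieces. On each piece, the zeros of $R$ are then roots of a nonzero polynomial of degree at most $2D$.

At most $P-1$ of the $2^{k-1}$ intervals meet more than one piece. Each of the others contains a zero of $R$. Hence

$$
2^{k-1}\le P-1+2DP<P(2D+1)
$$

Put $X=\eta^2/(1000\,\delta)$. Condition (36) reads $(10/3)^{k-1}<X$. If $X\le1$, Eq. (7) is trivial. Otherwise, take the largest admissible $k$. Either $k=m-1$, or $(10/3)^k\ge X$ and so $2^{k-1}\ge X^\beta/2$. ∎

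### D. General Pyramids

*Proof of Theorem 3.* By Eq. (4), changing the direction of gravity does not change the optimal trajectories in $K_m$. Those used in Theorems 1 and 2 all have $\omega\ge0.1/\eta$. Since $\varphi(\tau,b)\le b\tau/2$, they also satisfy $\|\boldsymbol\zeta(\tau)\|\le\tau$ for small $\eta$. Therefore,

$$
\left\|\frac{\mathbf y(\tau)}{1+\omega\tau}-\mathbf e_1\right\|\le\frac{2\tau}{1+\omega\tau}\le20\eta
$$

The vector $\mathbf e_1$ strictly satisfies the retained constraints of $K$. For small $\eta$, independently of $m$, so do all these trajectories before touchdown. They are uniquely optimal in $K_m$, and so remain uniquely optimal, with the same contact sets, when the retained constraints are added.

Finally, the new set has $\mathbf p$ in its interior. Suppose that it contained unit vectors with $\mathbf g\cdot\mathbf r\ge0$ for arbitrarily small $\eta$. Since $\mathbf n_1\to\mathbf e_3$, a limit of these vectors would lie in $K$ and satisfy the same inequality. This is impossible, so the new set is a pyramid. ∎

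In particular, Theorem 3 applies to the square pyramid with $5^\circ$ faces simulated in Ref. [8].

## VI. Conclusions

The largest number of optimal contact sets for minimum-effort landing in an $m$-faced pyramid is exactly $2^m$. This number is attained in arbitrarily shallow pyramids, with free final time, by varying only the initial speed. The ignition command then has exponentially many nonsmooth points. Consequently, the analytical law of Ref. [8] cannot be extended to an exact solution for all convex pyramids by listing polynomially many contact patterns.

These are worst-case results, obtained with faces at widely separated scales. They do not determine the count for regular pyramids. They concern the optimal trajectory and the accuracy of the command, so they do not exclude simple laws with nearly optimal cost or efficient numerical solution for a given initial state.

## Appendix A: Proof of Lemma 1

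Define $\Gamma(s)=4s^2(\|\mathbf w+3s\mathbf p\|^2-\kappa)$. Then

$$
\Gamma'(s)=8s\left(18\|\mathbf p\|^2s^2+9(\mathbf p\cdot\mathbf w)s+\|\mathbf w\|^2-\kappa\right)
$$

which is positive for $s>0$ by Eq. (11). Thus $\Gamma$ is strictly increasing, and $\gamma^2=\Gamma(\sigma)>0$.

For an arbitrary final time $1/s$, let $\mathbf x_s$ be given by Eqs. (9) and (13) with $s$ in place of $\sigma$, keeping $a_k$ and $\tau_k$ unchanged. It need not lie in $K$. With $t_k=\tau_k/(1+s\tau_k)$, we have $\mathbf x_s=\mathbf c_s+\mathbf z_s$, where

$$
\mathbf c_s(t)=(1-st)^3\mathbf p+t(1-st)^2(\mathbf w+3s\mathbf p)
$$

$$
\mathbf z_s(t)=\sum_ka_k\mathbf n_k\left[\frac{\tau_kt(1-st)^2}{2}-\frac{\tau_k^2(1-st)^3}{6}+\frac{(1+s\tau_k)^3(t_k-t)_+^3}{6\tau_k}\right]
$$

The cubic $\mathbf c_s$ satisfies the initial and terminal conditions. The function $\mathbf z_s$ is a $C^2$ cubic spline that vanishes, with its first derivative, at both ends. Its $k$th term has a third-derivative jump $\nu_k\mathbf n_k$ at $t_k$, where

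$$
\nu_k=\frac{a_k(1+s\tau_k)^3}{\tau_k}\ge0
$$

Let $\mathbf h$ have a square-integrable second derivative and vanish, with its first derivative, at both ends. Integration by parts over $[0,1/s]$ gives

$$
\int\ddot{\mathbf c}_s\cdot\ddot{\mathbf h}\,dt=0,\qquad \int\ddot{\mathbf z}_s\cdot\ddot{\mathbf h}\,dt=\sum_k\nu_k\,\mathbf n_k\cdot\mathbf h(t_k) \tag{A1}
$$

Taking $\mathbf h=\mathbf z_s$ and using $1-st_k=(1+s\tau_k)^{-1}$ yields

$$
\int\|\ddot{\mathbf x}_s\|^2dt=4\|\mathbf w\|^2s+12(\mathbf p\cdot\mathbf w)s^2+12\|\mathbf p\|^2s^3+W \tag{A2}
$$

where $W=\sum_k(a_k/\tau_k)\,\mathbf n_k\cdot\boldsymbol\zeta(\tau_k)$ is independent of $s$. Similarly, Eq. (10) gives

$$
\sum_k\nu_k\,\mathbf n_k\cdot\mathbf x_s(t_k)=\sum_k\frac{a_k}{\tau_k}\left[f_k(\tau_k)+3(s-\sigma)\tau_k\,\mathbf n_k\cdot\mathbf p\right]=2\kappa(s-\sigma) \tag{A3}
$$

Now let $\mathbf x$ be any admissible trajectory with final time $1/s$, and put $\mathbf h=\mathbf x-\mathbf x_s$. Since $\mathbf n_k\cdot\mathbf x(t_k)\ge0$, Eqs. (A1)–(A3) give

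$$
\int\|\ddot{\mathbf x}\|^2dt+\frac{\gamma^2}{s}\ \ge\ \Psi(s)+\int\|\ddot{\mathbf h}\|^2dt \tag{A4}
$$

where

$$
\Psi(s)=4\|\mathbf w\|^2s+12(\mathbf p\cdot\mathbf w)s^2+12\|\mathbf p\|^2s^3+W-4\kappa(s-\sigma)+\frac{\gamma^2}{s}
$$

We have $\Psi'(s)=[\Gamma(s)-\Gamma(\sigma)]/s^2$, so $\sigma$ is the unique global minimizer of $\Psi$. The trajectory $\mathbf x_\sigma$ is admissible by Eq. (10) and attains $\Psi(\sigma)$. By Eq. (A4), any trajectory with the same cost has $s=\sigma$ and $\ddot{\mathbf h}=\mathbf 0$, and therefore equals $\mathbf x_\sigma$. ∎

## Appendix B: Properties of the Fold Map

For $0<A\le N$, put $q=\sqrt{1+3A/N}\in(1,2]$ and $a=\Phi(A,N)-A$. Then $A=N(q^2-1)/3$, and

$$
a=\tfrac23N(2-q)(1+q)\ge0,\qquad A+\frac a2=\frac{N(1+q)}{3},\qquad A+\frac a3=\frac{N(1+q)^2}{9}
$$

Hence $(A+a/2)^2=N(A+a/3)$, so the bracket in Eq. (21) vanishes. Also, $\Phi=\frac N3\left[4-(q-1)^2\right]$. This gives Eq. (23) and continuity at $A=N$.

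The partial derivatives in this region are

$$
\Phi_A=-1+\frac1q\in\left[-\tfrac12,0\right],\qquad \Phi_N=\frac23+\frac13\left(q+\frac1q\right)\in\left[\tfrac43,\tfrac32\right]
$$

For $A>N$, they are $\Phi_A=1$ and $\Phi_N=0$. In either region,

$$
|\Phi_A\Delta A+\Phi_N\Delta N|\le\max\{|\Delta A|,\ 3|\Delta N|\}
$$

Integrating along a segment proves Eq. (24). Finally, $0.9\le A<N\le1$ implies $q\ge\sqrt{3.7}>1/0.52$, which proves Eq. (25).

## References

[1] Klumpp, A. R., "Apollo Lunar Descent Guidance," *Automatica*, Vol. 10, No. 2, 1974, pp. 133–146.

[2] D'Souza, C., "An Optimal Guidance Law for Planetary Landing," AIAA Paper 97-3709, 1997.

[3] Bryson, A. E., Denham, W. F., and Dreyfus, S. E., "Optimal Programming Problems with Inequality Constraints I: Necessary Conditions for Extremal Solutions," *AIAA Journal*, Vol. 1, No. 11, 1963, pp. 2544–2550.

[4] Tzortzoglou, F. N., Beaver, L. E., and Malikopoulos, A. A., "Closed-Form Characterization of Constrained Double-Integrator Optimal Control," arXiv:2604.13007, 2026.

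[5] Leparoux, C., Hérissé, B., and Jean, F., "Structure of Optimal Control for Planetary Landing with Control and State Constraints," arXiv:2204.06794, 2022.

[6] Lamakani, L., and Pistikopoulos, E. N., "Towards Fewer Control Laws via Continuous-Time Multiparametric Programming," arXiv:2606.21031, 2026.

[7] Lamakani, L., and Pistikopoulos, E. N., "Advances in Continuous-Time Multiparametric Optimal Control: The Role of Time-Varying Active Constraints," arXiv:2610.02680, 2026.

[8] Frenkel, R., and Shaferman, V., "Optimal Powered Descent Guidance with Pyramid-Shaped Approach-Angle Constraints," arXiv:2606.17280, 2026.

[9] Klee, V., and Minty, G. J., "How Good Is the Simplex Algorithm?" *Inequalities III*, Academic Press, 1972, pp. 159–175.

[10] Gärtner, B., Jaggi, M., and Maria, C., "An Exponential Lower Bound on the Complexity of Regularization Paths," *Journal of Computational Geometry*, Vol. 3, No. 1, 2012; arXiv:0903.4817.

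[11] Mairal, J., and Yu, B., "Complexity Analysis of the Lasso Regularization Path," *International Conference on Machine Learning*, 2012.

[12] Robbins, H., "Junction Phenomena for Optimal Control with State-Variable Inequality Constraints of Third Order," *Journal of Optimization Theory and Applications*, Vol. 31, 1980, pp. 85–99.

[13] Telgarsky, M., "Benefits of Depth in Neural Networks," *Conference on Learning Theory*, 2016.

[14] Opfer, G., and Oberle, H. J., "The Derivation of Cubic Splines with Obstacles by Methods of Optimization and Optimal Control," *Numerische Mathematik*, Vol. 52, 1988, pp. 17–31.

[15] Bol, G., "Invarianten linearer Differentialgleichungen," *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, Vol. 16, 1949.
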